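# The Exact Resolvability Threshold of Angle of Arrival Estimation with Arbitrary 3D Antenna Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many far-field sources can be located in azimuth and elevation by any non-coplanar antenna array, from any number $L$ of snapshots. Let the array have $N$ antennas, let $\ell$ be the largest number of them on one line, and let $\chi=1$ if the array is centrally symmetric and $\chi=0$ otherwise. Set

$$\kappa=\min\Big\{\frac{LN}{L+1},\;2L(N-\ell),\;N-1-\chi\Big\}.$$

With probability one, noiseless data from $K$ sources have exactly one explanation if $K<\kappa$, finitely many if $K=\kappa$, and a continuum if $K>\kappa$. No lattice structure, spacing condition or randomness of the array is assumed, and there are no exceptional arrays. We also find the exact threshold for uncorrelated sources, in terms of the difference coarray. Below the threshold, least squares is stable under small noise. The proofs use the curvature of the sphere of directions, which the usual relaxation to three free frequencies discards.

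**Index Terms.** Multidimensional AoA, 3D antenna array, identifiability, difference coarray.

## I. Introduction

An antenna array observes a superposition of plane waves, and angle of arrival (AoA) estimation recovers their directions. The first question about an array is how many waves its measurements can determine. This *resolvable region* limits every estimator, at every signal-to-noise ratio.

For one angle per source, the classical answer is due to Wax and Ziskind [2]. If every $N$ steering vectors are linearly independent, then $K<2LN/(2L+1)$ sources are almost surely identifiable. For azimuth and elevation, no array satisfies this hypothesis. Indeed, directions orthogonal to the baseline between two antennas give steering vectors with two equal entries, so any $N$ of them are dependent.

Sánchez-Fernández, Jamali, Llorca and Tulino [1] asked for the resolvable region of an arbitrary 3D array, motivated by cubic and cylindrical deployments. Their bounds use the largest uniform subarray. For a hollow cube of 56 antennas and one snapshot, they obtain 4 sources and conjecture 15. We show that this array resolves 27 sources and cannot resolve 29, and we give the corresponding threshold for every non-coplanar array.

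### A. Contributions

In the noiseless setting:

- We prove that $\kappa$ is the threshold for every non-coplanar array and every $L$ (Theorem 1). Beyond the number of antennas, only collinearity and central symmetry matter.
- For one snapshot, every such array with $\ell\le 3N/4$ resolves $\lceil N/2-1\rceil$ sources. This is the expression conjectured in [1], with all antennas counted and with directions kept on the sphere.
- For uncorrelated sources and a coarray $\mathcal D$, the threshold is $\min\{|\mathcal D|/3,\ |\mathcal D|-\ell(\mathcal D)\}$ (Theorem 2).
- The noiseless MUSIC spectrum almost surely has no false null when $K\le N-2-\chi$ (Corollary 1).

In the noisy setting:

- The deterministic Fisher information is almost surely nonsingular if and only if $K\le\kappa$. For $K<\kappa$, the global least squares estimate attains the Cramér–Rao lower bound (CRLB) to first order in the noise (Corollary 2).

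### B. Related work

For general arrays, the condition of [2] has to be stated through the spark of the array manifold, which is hard to compute [3, Sec. 2.3]. Hochwald and Nehorai [4] obtained necessary conditions for several parameters per source by counting dimensions. Sufficient conditions in several dimensions exploit shift invariance: about $N/8$ sources on a full 3D grid in [5], with improvements in [6], [7]. The single-source case of Theorem 1 appears in [8]. For coarrays, [9] reduces existence of the CRLB to a rank condition. We know of no earlier sufficient condition that matches the necessary one for all 3D geometries.

The analysis in [1] treats the three direction cosines as independent frequencies. One snapshot then has $5K$ real unknowns and $2N$ real equations. In that model a full $4\times4\times4$ grid cannot resolve more than 25 sources, although Conjecture 1 of [1] predicts 31. On the sphere, 31 sources are resolved. The geometry-independent guarantee in [1, Thm. 2] also needs a restriction on collinearity, because with $\ell=N-2$ all azimuths about the line are seen through only four real numbers.

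Our tools come from the theory of secant varieties. There, parameter counts have exceptions [10], and general results [12], [13] concern algebraic models and stop some distance short of the count. Lemma 2 adapts the stationarity argument of Ådlandsvik [11] and of Taveira Blomenhofer and Casarotti [12]. Lemma 4 is a real-analytic version of the contact-locus and trisecant arguments of [14], [15]. Lemma 1 is an elementary case of the classical independence of exponentials over polynomials (compare [16]). The new step is to use this independence to move the tangent planes of the sphere while holding the phases fixed. The curvature of the sphere then rules out second solutions all the way up to the threshold.

*Notation:* $\mathrm j=\sqrt{-1}$, $\mathbb S^2$ is the unit sphere, $\omega^\perp\subset\mathbb R^3$ is the plane orthogonal to $\omega$, and $\partial_v$ is the derivative along $v\in\mathbb R^3$. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. *Generic* means outside a closed set of measure zero. On a connected analytic manifold, a nonzero analytic function is generically nonzero, so an analytic matrix generically attains its maximal rank.

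## II. Characterization of the Steering Vectors on the Sphere

### A. General model for steering vectors

An array is a set $\mathcal P=\{p_1,\dots,p_N\}\subset\mathbb R^3$ of distinct positions, in units of the wavelength divided by $2\pi$. Define

$$a(z)=\big[e^{\mathrm j p_1\cdot z},\dots,e^{\mathrm j p_N\cdot z}\big]^\top,\qquad z\in\mathbb R^3 .$$

The steering vector of a direction $\omega\in\mathbb S^2$ is $a(\omega)$. Distinct exponentials are linearly independent, so the vectors $a(z)$ span $\mathbb C^N$.

### B. Arbitrary array deployments

We assume only that $\mathcal P$ is not contained in a plane. This is necessary for sources on the whole sphere, since a planar array confuses each direction with its mirror image.

**Definition 1.** For a finite set $\mathcal Q\subset\mathbb R^3$, let $\ell(\mathcal Q)$ be the largest number of its points on one line, and write $\ell=\ell(\mathcal P)$. Let $\chi=1$ if some translate of $\mathcal P$ is invariant under $p\mapsto-p$, and $\chi=0$ otherwise.

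Non-coplanarity gives $N\ge4$ and $N-\ell\ge2$.

## III. The Resolvable Region

### A. Recovery in noiseless scenarios

#### 1) Problem statement

Source $k$ has a direction $\omega_k\in\mathbb S^2$ and a signal $u_k\in\mathbb C^L$. The array measures

$$Y=\Phi(\xi)=\sum_{k=1}^K a(\omega_k)u_k^\top,\qquad \xi=(\omega_k,u_k)_{k\le K}\in\Xi=(\mathbb S^2\times\mathbb F^L)^K, \tag{1}$$

where for now $\mathbb F=\mathbb C$. A *solution* is any $\xi'\in\Xi$ with $\Phi(\xi')=Y$. Solutions that differ by a permutation of the sources are identified.

Zero signals and repeated directions are allowed in a solution. Uniqueness therefore means that the sparsest representation of $Y$ by plane waves returns $K$, the directions and the signals.

**Assumption 1.** The true parameter $\xi$ has a probability density on $\Xi$.

#### 2) Main results on recovery conditions

A direction enters the Jacobian of (1) twice: through the phases $a(\omega_k)$, and through the tangent plane $\omega_k^\perp$. Our first lemma separates these roles. Let

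$$\widetilde\Xi=(\mathbb R^3\times\mathbb S^2\times\mathbb F^L)^K,\qquad \zeta=(z_k,\omega_k,u_k)_{k\le K},$$

and identify $\Xi$ with the subset where $z_k=\omega_k$ for all $k$. Call a function on $\widetilde\Xi$ *admissible* if it is a polynomial in the entries of $\omega_k,u_k,\bar u_k$ and in finitely many exponentials $e^{\mathrm j q\cdot z_k}$, $q\in\mathbb R^3$.

**Lemma 1.** *An admissible function that vanishes on $\Xi$ vanishes on $\widetilde\Xi$. Hence a matrix with admissible entries has the same generic rank on $\Xi$ and on $\widetilde\Xi$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\mathcal P$ be any non-coplanar array, let $K,L\ge1$, and set*

$$\kappa=\min\Big\{\frac{LN}{L+1},\;2L(N-\ell),\;N-1-\chi\Big\}.$$

*Under Assumption 1, the following hold with probability one.*

*(a) If $K<\kappa$, the solution of (1) is unique.*

*(b) If $K=\kappa$, there are finitely many solutions.*

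*(c) If $K>\kappa$, the true parameter lies on a positive-dimensional manifold of solutions.*

*The differential $d\Phi$ is generically injective if $K\le\kappa$, and nowhere injective if $K>\kappa$.*

*Proof.* See Appendix D, which uses Appendices B and C. ∎

**Remark 1.** Coherent sources are covered by reading $L$ as the signal rank. If the data are $\Phi(\xi)V$ with $V\in\mathbb C^{L\times L'}$ of rank $L$, multiplying by a right inverse of $V$ reduces the problem to (1).

**Remark 2.** The inequality in (a) must be strict in general. When $K=\kappa=2L(N-\ell)$, there is almost surely a second solution (Appendix D, Step 6). In the other cases of equality we prove finiteness and do not decide uniqueness.

**Corollary 1.** *If $K\le N-2-\chi$, then for almost all directions the span of $a(\omega_1),\dots,a(\omega_K)$ contains the steering vector of no other direction. Thus noiseless MUSIC is exact when the signals have rank $K$.*

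*Proof.* Take $L=K$, so that $K<\kappa$. Another steering vector in the span could replace one of the $a(\omega_k)$ in a basis. This would give a second solution for every choice of signals. ∎

#### 3) Uncorrelated sources

Uncorrelated sources with powers $u_k>0$ have array covariance $\sum_k u_k a(\omega_k)a(\omega_k)^\dagger$, plus a diagonal noise term. Let $\mathcal D=\{p-p':p,p'\in\mathcal P\}$, with the lag $0$ removed if the noise power is unknown, and let $M=|\mathcal D|$. The data are

$$y_q=\sum_{k=1}^K u_k e^{\mathrm j q\cdot\omega_k},\qquad q\in\mathcal D. \tag{2}$$

Here the parameter space is $\Xi$ with $\mathbb F=\mathbb R$ and $L=1$. Competing solutions may have powers of either sign.

**Theorem 2.** *For any non-coplanar array, all conclusions of Theorem 1 hold for model (2), with $\kappa$ replaced by*

$$\kappa_{\mathcal D}=\min\{M/3,\;M-\ell(\mathcal D)\}.$$

*Proof.* See Appendix E. ∎

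### B. Recovery in noisy scenarios

Given $Y=\Phi(\xi)+W$, consider the least squares problem

$$\min_{\xi'\in\Xi}\ \|Y-\Phi(\xi')\|_F. \tag{P.1}$$

Uniqueness alone does not give stability, because colliding sources with unbounded signals might approximate $Y$. The next result excludes this.

**Corollary 2.** *Let $K<\kappa$. For almost every $\xi$ there is $\eta>0$ such that, whenever $\|W\|_F<\eta$, problem (P.1) has a unique minimizer up to permutation. In local coordinates it satisfies*

$$\hat\xi=\xi+(d\Phi_\xi)^{+}W+O(\|W\|_F^2),$$

*where $^+$ denotes the pseudoinverse over $\mathbb R$.*

*Proof.* See Appendix F. ∎

For white Gaussian noise, the covariance of the linear term is the deterministic CRLB.

## IV. Application Scenarios

Table I lists the largest integer strictly below the threshold for several arrays. The last column assumes unknown noise power.

**Table I. Number of sources resolved with probability one**

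| Array | $N$ | $\ell$ | $\chi$ | $L=1$ | $L=2$ | $L\ge N$ | Uncorrelated |
|---|---|---|---|---|---|---|---|
| Tetrahedron | 4 | 2 | 0 | 1 | 2 | 2 | 3 |
| Vertices of a cube | 8 | 2 | 1 | 3 | 5 | 5 | 8 |
| Hollow $4\times4\times4$ cube of [1] | 56 | 4 | 1 | 27 | 37 | 53 | 113 |
| Full $4\times4\times4$ grid | 64 | 4 | 1 | 31 | 42 | 61 | 113 |
| 54 collinear antennas and 2 others | 56 | 54 | 0 | 3 | 7 | 54 | depends on positions |

Theorem 1 gives a simple design rule. If at least a quarter of the antennas lie off every line, collinearity costs nothing for any $L$. If the array is also not centrally symmetric, its threshold is the largest possible for $N$ antennas. Uniform subarrays and half-wavelength spacing do not affect the threshold, although they can affect conditioning and computation.

## V. Conclusions

The resolvability threshold of a non-coplanar array is the minimum of three explicit quantities, and that of its coarray is the minimum of two. These results describe what the data determine. They give no uniform bound on the noise level $\eta$, and no efficient algorithm up to the threshold when $L<K$. Planar arrays with sources restricted to a half-space are not covered.

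## Appendix A: Proof of Lemma 1

We release the constraints $z_k=\omega_k$ one at a time, keeping the other variables fixed. It therefore suffices to prove the following. If

$$\sum_q F_q(\omega)e^{\mathrm j q\cdot\omega}=0\quad\text{on }\mathbb S^2,$$

with finitely many distinct $q\in\mathbb R^3$ and polynomials $F_q$, then every $F_q$ vanishes on $\mathbb S^2$.

Choose orthonormal $e_1,e_2$ such that the numbers $q\cdot e_2$ are distinct, and substitute $\omega=e_1\cos t+e_2\sin t$. The identity extends to complex $t$. At $t=-\mathrm j\tau$, the exponential indexed by $q$ has modulus $e^{(q\cdot e_2)\sinh\tau}$, and its coefficient is a Laurent polynomial in $e^\tau$.

If some coefficients were nonzero, the corresponding term with the largest $q\cdot e_2$ would dominate as $\tau\to\infty$. Hence they all vanish, and $F_q(e_1)=0$. The allowed $e_1$ are dense in $\mathbb S^2$, which proves the first assertion. The second follows by applying the first to minors. ∎

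## Appendix B: Two Dimension Lemmas

Let $\mathcal Q\subset\mathbb R^3$ be a non-coplanar set of $n$ points, and let $c=n-\ell(\mathcal Q)$. Define the four-dimensional complex space

$$\mathcal T(z)=\big\{(\alpha(q)e^{\mathrm j q\cdot z})_{q\in\mathcal Q}:\ \alpha\text{ is a complex-valued affine function}\big\}.$$

Let $t_r$ be the generic dimension of $\mathcal T(z_1)+\dots+\mathcal T(z_r)$.

**Lemma 2.** *For $r\ge1$,*

$$t_r\ge\min\{n-1,\ 3r+1,\ 2r+c\}.$$

*If $t_2=8$, then $n-1$ can be replaced by $n$.*

*Proof.* Put $t_0=0$ and $\delta_r=t_r-t_{r-1}$. Then $4-\delta_r$ is the dimension of the intersection of a generic $\mathcal T(x)$ with a sum of $r-1$ other generic such spaces. So $\delta_r$ is nonincreasing, and $\delta_1=4$. If $\delta_{r+1}=0$, then $t_r=n$, because the exponential vectors span $\mathbb C^{\mathcal Q}$.

We claim that

$$\delta_r=\delta_{r+1}=\delta\in\{1,2\}\quad\Longrightarrow\quad \delta=2\ \text{ and }\ t_r\ge2r+c. \tag{3}$$

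Here $r\ge2$. For $Z=(z_1,\dots,z_{r-1})$ let $\Sigma(Z)=\sum_i\mathcal T(z_i)$. Let $\mathcal A$ be the intersection of all $\Sigma(Z)$ of dimension $t_{r-1}$.

By hypothesis, adding a generic point to a generic $Z$ does not enlarge $\Sigma(Z)\cap\mathcal T(x)$. Exchanging points one at a time gives

$$\Sigma(Z)\cap\mathcal T(x)=\Sigma(Z')\cap\mathcal T(x)$$

for generic $(x,Z,Z')$. Fix a generic $(x,Z)$ for which this holds for a dense set of $Z'$. The space $\Sigma(Z')$ varies continuously where its dimension is maximal. Hence $\Sigma(Z)\cap\mathcal T(x)=\mathcal A\cap\mathcal T(x)$, and this space has dimension $4-\delta$.

Translating all points of $Z$ shows that $\mathcal A$ is invariant under every matrix $\operatorname{diag}(e^{\mathrm j q\cdot z})$. These matrices span the diagonal matrices, so $\mathcal A$ is a coordinate subspace $\mathbb C^{\mathcal B}$ with $\mathcal B\subseteq\mathcal Q$. The affine functions vanishing on $\mathcal Q\setminus\mathcal B$ thus form a space of dimension $4-\delta$. In other words, $\mathcal Q\setminus\mathcal B$ has affine dimension $\delta-1$.

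If $\delta=1$, then $\mathcal Q\setminus\mathcal B$ is one point, and $\Sigma(Z)\supseteq\mathbb C^{\mathcal B}+\mathcal T(z_1)=\mathbb C^{\mathcal Q}$. This contradicts $\delta_r>0$.

If $\delta=2$, then $\mathcal Q\setminus\mathcal B$ is collinear, so $|\mathcal B|\ge c$. Modulo $\mathbb C^{\mathcal B}$, each of $r$ generic spaces $\mathcal T(z_i)$ has dimension two. Each also adds two dimensions to the sum of the other $r-1$, which contains $\mathbb C^{\mathcal B}$. Hence $t_r=|\mathcal B|+2r$, proving (3).

There are now three cases.

- If $\delta_r\ge3$, then $t_r\ge3r+1$.
- If $\delta_r\le1$, then $\delta_{r+1}=0$ by (3), so $t_r=n$.
- If $\delta_r=2$, then either $\delta_{r+1}=2$ and (3) applies, or $\delta_{r+1}\le1$ and $t_r\ge t_{r+1}-1=n-1$.

This proves the first assertion.

Suppose that $t_2=8$. Only the case $\delta_r=2$ needs improvement, and then $r\ge3$. If $\delta_{r-1}=2$, then (3) at $r-1$ gives $t_r\ge2r+c$. Otherwise $t_{r-1}\ge3(r-1)+2$, so $t_r\ge3r+1$. ∎

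**Lemma 3.** *Let $\epsilon_1,\dots,\epsilon_K$ be real-linear maps from $\mathbb R^3$ to an $\mathbb F$-vector space. Suppose that the images of any $r$ of them span, over $\mathbb F$, a space of the same dimension $\rho(r)$. Then there are $\omega_k\in\mathbb S^2$ such that the $\mathbb F$-span of the sets $\epsilon_k(\omega_k^\perp)$ has dimension at least $\min\{2K,\rho(K)\}$.*

*Proof.* We use the Rado–Perfect theorem [17], [18]. For nonempty subsets $A_1,\dots,A_n$ of a finite-dimensional vector space,

$$\max_{x_i\in A_i}\dim\operatorname{span}\{x_1,\dots,x_n\}=\min_{I\subseteq\{1,\dots,n\}}\Big(\dim\operatorname{span}\bigcup_{i\in I}A_i+n-|I|\Big).$$

List each set $\epsilon_k(\mathbb R^3)$ twice. The right side becomes $\min_r\{\rho(r)+2(K-r)\}$. Dimension is submodular, so $\rho$ is concave and the minimum occurs at $r=0$ or $r=K$. Choose $\omega_k$ orthogonal to preimages of the two vectors selected from $\epsilon_k(\mathbb R^3)$. ∎

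## Appendix C: A Criterion for Uniqueness

We treat both models together. For (1), let $\mathbb F=\mathbb C$ and $\mathcal V=\mathbb C^N$. For (2), let $\mathbb F=\mathbb R$, $L=1$ and

$$\mathcal V=\{y\in\mathbb C^{\mathcal D}:y_{-q}=\bar y_q\}\cong\mathbb R^M,\qquad a(z)=(e^{\mathrm j q\cdot z})_{q\in\mathcal D}.$$

In both cases $\Phi:\Xi\to\mathcal V^L$ has the form (1).

### 1) Tangent spaces and the criterion

At $\zeta\in\widetilde\Xi$, let $S=\operatorname{span}_{\mathbb F}\{a(z_1),\dots,a(z_K)\}$, and define

$$\epsilon_k(v)=\partial_v a(z_k)\bmod S,\qquad E_k=\epsilon_k(\mathbb R^3),\qquad D_k=\epsilon_k(\omega_k^\perp),$$

$$T_\zeta=S^L+\sum_k\{\partial_v a(z_k)u_k^\top:v\in\omega_k^\perp\}.$$

The spaces $E_k$, $D_k$ and $T_\zeta$ are real vector spaces. For $\xi\in\Xi$, the space $T_\xi$ is the image of $d\Phi_\xi$.

The *contact set* of $T_\xi$ consists of the $\omega\in\mathbb S^2$ with two properties:

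- $a(\omega)w^\top\in T_\xi$ for all $w\in\mathbb F^L$;
- for some $u\ne0$, $\partial_v a(\omega)u^\top\in T_\xi$ for all $v\in\omega^\perp$.

Since $\mathbb S^2$ is bounded, the graph of $\Phi$ is globally subanalytic. We use standard facts about such sets [19]. They are closed under Boolean operations, closures and projections. Each is a finite union of connected analytic manifolds, and a nonempty such set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$.

**Lemma 4.** *If $d\Phi$ is generically injective, then almost every $\xi$ gives finitely many solutions, and $d\Phi$ is injective at each of them. Suppose that, in addition, the following hold generically on $\Xi$.*

*(C1) Each $\omega_k$ is an isolated point of the contact set of $T_\xi$.*

*(C2) $\alpha D_k\ne D_l$ for all $k\ne l$ and all $\alpha\in\mathbb F$.*

*Then almost every $\xi$ is the unique solution.*

*Proof.* Let $d=\dim\Xi$. The map $\Phi$ sends null sets to sets of zero $d$-dimensional Hausdorff measure. Since $\Phi$ is generically an immersion, the preimage of any such set is null. Hence, given any null subset of $\Xi$, almost every $\xi$ gives no solution in that subset. In particular, almost surely $d\Phi$ is injective at all solutions. The solution set is then discrete and globally subanalytic, hence finite.

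If $a(\omega')\in\mathbb F a(\omega)$, non-coplanarity forces $\omega'-\omega$ into a fixed discrete subgroup of $\mathbb R^3$. For each nonzero $x$ in this subgroup, the equation $\|\omega+x\|=1$ defines at most a circle. So, generically,

$$\omega'\in\mathbb S^2,\ \ a(\omega')\in\mathbb F a(\omega_k)\quad\Longrightarrow\quad\omega'=\omega_k. \tag{4}$$

Let $\Xi_0$ be an open set of full measure on which $d\Phi$ is injective and (C1), (C2) and (4) hold. On $\Xi_0$, the $u_k$ are nonzero, the $a(\omega_k)$ are independent, and $\dim D_k=2$.

Suppose that uniqueness fails on a set of positive measure. By the first paragraph, we may take both solutions in $\Xi_0$. A countable covering gives open sets $B,B'\subset\Xi_0$ such that:

- $\Phi$ embeds each of $B$ and $B'$;
- no point of $B'$ is a permutation of a point of $B$;
- $\{\xi\in B:\Phi(\xi)\in\Phi(B')\}$ has positive measure.

Take a density point of the last set. Near its image, $\Phi(B')$ is defined by analytic equations. Their pullbacks by $\Phi$ vanish on a set of positive measure, hence on a neighborhood $U$ of the density point. We obtain an analytic map $\psi:U\to B'$ with $\Phi\circ\psi=\Phi$. Consequently $T_{\psi(\xi)}=T_\xi$. Write $\psi(\xi)=(\omega'_i,u'_i)_{i\le K}$.

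Fix $\xi\in U$ and replace each $u_k$ by $s_ku_k$, with real $s_k$ near $1$. This leaves $T_\xi$ unchanged. The directions $\omega'_i$ therefore move continuously within one contact set, and they are constant by (C1) at $\psi(\xi)$.

So the columns of $\sum_k s_k a(\omega_k)u_k^\top$ lie in the fixed space spanned by the $a(\omega'_i)$. Differentiating in $s_k$ shows that this space contains each $a(\omega_k)$, so it equals $S$. Thus, throughout $U$,

$$a(\omega'_i)=\sum_k\beta_{ik}(\xi)\,a(\omega_k)$$

with analytic coefficients.

Differentiate this identity in $\omega_k$ and reduce modulo $S$. We get $\beta_{ik}D_k\subseteq D'_i$, where $D'_i$ is the plane of source $i$ at $\psi(\xi)$. Equality holds whenever $\beta_{ik}\neq0$. By (C2), exactly one $\beta_{ik}$ is nonzero for each $i$. By (4) and independence of the steering vectors, $\psi(\xi)$ is a permutation of $\xi$. This is a contradiction. ∎

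### 2) Rank and normal vectors

Fix a unit vector $e$. For $\omega_k\ne\pm e$, use $e\times\omega_k$ and $\omega_k\times(e\times\omega_k)$ as a frame of $\omega_k^\perp$. Let $\mathbf J(\zeta)$ be the real matrix whose columns represent $a(z_k)w^\top$, for $w$ in a real basis of $\mathbb F^L$, and $\partial_v a(z_k)u_k^\top$, for $v$ in the frame. Its entries are admissible, and on $\Xi$ it represents $d\Phi$.

Assume $K\le\dim_{\mathbb F}\mathcal V$, and let $f$ be the generic real dimension of

$$\sum_k E_ku_k^\top\subseteq(\mathcal V/S)^L .$$

**Lemma 5.** *If $f\ge2K$, then $\mathbf J$ generically has full column rank on $\widetilde\Xi$ and on $\Xi$. If $f>2K$, then generically on $\widetilde\Xi$,*

$$\partial_v a(z_1)u_1^\top\notin T_\zeta\quad\text{for }v=\omega_1. \tag{5}$$

*Proof.* Generic ranks are invariant under permutations of the sources. For generic $(z_k,u_k)$, Lemma 3 over $\mathbb R$ therefore applies to the maps $v\mapsto\epsilon_k(v)u_k^\top$. It gives directions with $\dim(T_\zeta/S^L)=2K$, and we may perturb them to avoid $\pm e$. Lemma 1 transfers the full rank to $\Xi$.

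If (5) failed generically, the corresponding statement would fail for every source. Then $T_\zeta/S^L=\sum_kE_ku_k^\top$, and $f=2K$. ∎

For $\Lambda\in\mathcal V^L$ and $w\in\mathbb F^L$, define the real function $g_w(x)=\langle\Lambda,a(x)w^\top\rangle$ on $\mathbb R^3$, using the real inner product. It is real-linear in $w$. We have $\Lambda\perp T_\zeta$ if and only if

$$g_w(z_k)=0\ \text{ for all }w,k,\qquad \nabla g_{u_k}(z_k)\in\mathbb R\omega_k\ \text{ for all }k. \tag{6}$$

On $\omega_1^\perp$ define the quadratic form

$$H(v)=v^\top\nabla^2g_{u_1}(z_1)v-\big(\omega_1\cdot\nabla g_{u_1}(z_1)\big)\|v\|^2. \tag{7}$$

If $\zeta\in\Xi$ and (6) holds, then $\omega_1$ is a critical point of $g_{u_1}|_{\mathbb S^2}$, and $H$ is its Hessian. The second term in (7) comes from the curvature of the sphere.

Finally, let

$$\Pi(\zeta)=\det(\mathbf J^\top\mathbf J)\,\mathbf I-\mathbf J\operatorname{adj}(\mathbf J^\top\mathbf J)\mathbf J^\top .$$

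This matrix is admissible. Where $\mathbf J$ has full column rank, it is a positive multiple of the orthogonal projector onto $T_\zeta^\perp$.

## Appendix D: Proof of Theorem 1

Write $c=N-\ell$ and $m=N-K$.

**Step 1: the converse.** We show that $d\Phi$ is nowhere injective if $K>\kappa$. Part (c) then follows from the constant rank theorem. We may move the origin of the array, since the resulting phases are absorbed by the $u_k$.

If $K>LN/(L+1)$, then $\dim\Xi=2K(L+1)$ exceeds the real dimension $2NL$ of the data.

If $K>2Lc$, put the origin on a line containing $\ell$ antennas. Rotating the $K$ directions separately about this line changes only the other $c$ rows of $Y$. Thus $K$ independent tangent vectors generically map into a real space of dimension $2Lc$. The generic rank, which is the maximal rank, is therefore deficient.

The remaining case is $\chi=1$ and $K=N-1$. Center the array. All $a(z)$ and their derivatives then lie in the real space $\{y:y_{-p}=\bar y_p\}$, of dimension $N$. So the $K$ steering vectors and the two tangential derivatives at $\omega_1$ satisfy a real linear relation. Multiplying it by $u_1^\top$ gives a kernel vector if $u_1\ne0$, and the kernel is clearly nonzero if $u_1=0$.

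From now on $K\le\kappa$, that is,

$$K\le Lm,\qquad K\le2Lc,\qquad m\ge1+\chi .$$

All three inequalities are strict when $K<\kappa$.

**Step 2: the dimensions of the spaces $E_k$.** Let $\gamma(r)$ be the generic dimension of the complex span of $E_1,\dots,E_r$. Its preimage in $\mathbb C^N$ is

$$\mathcal T(z_1)+\dots+\mathcal T(z_r)+\mathbb C a(z_{r+1})+\dots+\mathbb C a(z_K),$$

with $\mathcal Q=\mathcal P$. Each generic vector $a(z)$ adds one dimension until the space is full. Hence $\gamma(r)=\min\{m,t_r-r\}$, and Lemma 2 gives

$$\gamma(r)\ge\min\{m,\ 2r+1,\ r+c\}\qquad\text{if }1\le r<K\text{ or }r=1. \tag{8}$$

For $r<K$ we used $N-1-r\ge m$, and for $r=1$ we used $t_1=4$.

We also need the real dimension of a single $E_k$. We claim that, generically,

$$\dim_{\mathbb R}E_k=3\ \text{ if }m\ge2+\chi,\qquad \dim_{\mathbb R}E_k=2\ \text{ if }m=1,\ \chi=0. \tag{9}$$

For $m\ge3$ this follows from $\gamma(1)=3$.

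Let $m=2$, and suppose that $\epsilon_1$ is generically not injective. We show that $\chi=1$. For generic $Z=(z_1,\dots,z_{N-3})$, the vectors $a(z_1),\dots,a(z_{N-3})$ and the three partial derivatives of $a$ at $z_1$ form a basis of $\mathbb C^N$. Let $h(x)\in\mathbb C^3$ be the last three coordinates of $a(x)$ in this basis.

The assumed rank deficiency holds for every value $x$ of $z_{N-2}$. It gives $v+\alpha h(x)=0$ for some nonzero $(v,\alpha)\in\mathbb R^3\times\mathbb C$. So $h(x)$ is always a complex multiple of a real vector.

Let $\Delta(z_1,\dots,z_N)=\det[a(z_1),\dots,a(z_N)]$. Then

$$\Delta(Z,x_1,x_2,x_3)=C(Z)\det[h(x_1),h(x_2),h(x_3)].$$

For fixed $Z$, the argument of this expression is locally a sum of functions of the separate $x_i$. Its mixed second derivatives in $x_1$ and $x_2$ therefore vanish. By continuity and antisymmetry, the mixed second derivatives of $\arg\Delta$ in any two different points vanish wherever $\Delta\ne0$.

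Thus $\nabla_{z_1}\arg\Delta$ locally depends only on $z_1$. It is also invariant under a common translation $x$ of all points, since such a translation multiplies $\Delta$ by $e^{\mathrm j x\cdot\sum_n p_n}$. So it is locally a constant vector $p_0$.

Fix generic $z_2,\dots,z_N$. Expanding along the first column gives

$$e^{-\mathrm j p_0\cdot x}\Delta(x,z_2,\dots,z_N)=\sum_n\lambda_ne^{\mathrm j(p_n-p_0)\cdot x},$$

with every $\lambda_n\ne0$. This function has constant argument on an open set. A nonzero constant multiple of it is therefore real everywhere, and its frequency set $\mathcal P-p_0$ is symmetric. This proves (9) for $m=2$.

For $m=1$ and $\chi=0$, start with $N-2$ generic points. Then $E_1$ is a real hyperplane in $\mathbb C^N/S\cong\mathbb C^2$. For generic $x$, the image of $\mathbb C a(x)$ is not contained in $E_1$. Hence $E_1$ maps onto the quotient by that complex line, completing (9).

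**Step 3: $f\ge2K$, with strict inequality if $K<\kappa$.** Fix generic $z_k$, and let $G_k\in\mathbb C^{m\times3}$ represent $\epsilon_k$. The real dimension of $\sum_kE_ku_k^\top$ is the complex rank of the matrix with the $2L$ block rows

$$[\,u_{1t}G_1\ \cdots\ u_{Kt}G_K\,],\qquad[\,\bar u_{1t}\bar G_1\ \cdots\ \bar u_{Kt}\bar G_K\,],\qquad t=1,\dots,L .$$

Its minors are polynomials in $u$ and $\bar u$. In computing the generic rank, we may therefore treat $u$ and $\bar u$ as independent variables.

Assign each source to one block row, with coefficient one there and zero elsewhere. If block row $i$ receives $r_i$ sources, we obtain

$$f\ge\sum_{i=1}^{2L}\gamma(r_i),\qquad \gamma(0)=0. \tag{10}$$

*Case $m\ge3$.* Let $\mu=\min\{m/2,c\}>1$, so that $K\le2L\mu$. Choose the $r_i$ to differ by at most one. Then (8) applies to every nonzero $r_i$. It gives $\gamma(r_i)\ge2r_i$ when $r_i\le\mu$, with strict inequality when $0<r_i<\mu$.

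If all $r_i\le\mu$, then $f\ge2K$. If also $K<\kappa$, the smallest nonzero $r_i$ is $\max\{1,\lfloor K/(2L)\rfloor\}<\mu$, so $f>2K$.

If some $r_i>\mu$, then $\mu$ is not an integer. Hence $m$ is odd, $c\ge(m+1)/2$, and every $r_i\ge(m-1)/2$. Now (8) gives $\gamma(r_i)=m$ for all $i$. So $f\ge2Lm\ge2K$, and the last inequality is strict if $K<\kappa$.

*Case $m=2$.* Here $K\le2L$ and $\gamma(1)=2$. Placing at most one source in each block row gives $f\ge2K$.

If $K<\kappa$, then $\chi=0$ and $K\le2L-1$. Give source 1 coefficient one in both block rows of the first snapshot, and place the other sources in separate remaining block rows. By (9), $f\ge3+2(K-1)>2K$.

*Case $m=1$.* Here $\chi=0$, $K\le L$ and $K=\kappa$. Give each source both block rows of its own snapshot. By (9), $f\ge2K$.

Lemmas 5 and 4 now prove generic injectivity and part (b). In Steps 4 and 5 we assume $K<\kappa$ and verify (C1) and (C2).

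**Step 4: condition (C1).** We first show that, generically on $\widetilde\Xi$,

$$\partial_v a(z_1)w^\top\notin T_\zeta\quad\text{for some }v\in\omega_1^\perp,\ w\in\mathbb C^L. \tag{11}$$

Otherwise, by symmetry, $T_\zeta/S^L$ contains $(\operatorname{span}_{\mathbb C}\bigcup_kD_k)^L$. By Lemma 3 over $\mathbb C$, this space has generic real dimension at least

$$2L\min\{2K,\gamma(K)\}\ge\min\{4K,f\}>2K,$$

where we used $f\le2L\gamma(K)$. This is impossible, since $\dim(T_\zeta/S^L)=2K$.

Fix $\zeta$ at which $\mathbf J$ has full rank and (5) and (11) hold, and fix $w$ as in (11). Choose $\Lambda_0\perp T_\zeta$ that is orthogonal to neither of the two vectors in (5) and (11). After changing the sign of $\Lambda_0$ if necessary, its functions satisfy

$$\nabla g_{u_1}(z_1)=\alpha\omega_1\ \text{ with }\alpha>0,\qquad \nabla g_w(z_1)\notin\mathbb R\omega_1 .$$

Keeping $\Lambda_0$ and $w$ fixed, define on all of $\widetilde\Xi$ the admissible function

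$$Q=H\big(\omega_1\times\nabla g_w(z_1)\big),\qquad\text{computed with }\Lambda=\Pi\Lambda_0 .$$

To see that $Q\not\equiv0$, use the functions of $\Lambda_0$ and set

$$n(s)=\nabla g_{u_1}(z_1)+s\nabla g_w(z_1).$$

Starting from $\zeta$, replace $u_1$ by $u_1+sw$ and $\omega_1$ by $n(s)/\|n(s)\|$. Leave all other variables, including $z_1$, unchanged. Conditions (6) remain true, and $\mathbf J$ keeps full rank for small $s$. Thus $\Pi\Lambda_0$ is a positive multiple of $\Lambda_0$ along this path.

The vector $n(s)\times\nabla g_w(z_1)$ is nonzero and independent of $s$. Let $\tau$ be its unit direction. By (7), $Q$ along the path is a positive multiple of

$$\tau^\top\nabla^2g_{u_1}(z_1)\tau+s\,\tau^\top\nabla^2g_w(z_1)\tau-\|n(s)\| .$$

The first two terms are affine in $s$. The norm $\|n(s)\|$ is strictly convex, because the two gradients are independent. Hence $Q\not\equiv0$, and by Lemma 1, $Q\ne0$ generically on $\Xi$.

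At such a point of $\Xi$, take the functions of $\Lambda=\Pi\Lambda_0$. Near $\omega_1$, the zero set of $g_w$ on $\mathbb S^2$ is a smooth curve with tangent $\omega_1\times\nabla g_w(\omega_1)$. Along this curve, $g_{u_1}$ has value zero, first derivative zero and nonzero second derivative at $\omega_1$. So $\omega_1$ is an isolated common zero of $g_w$ and $g_{u_1}$. Both functions vanish on the contact set. Applying the same argument to each source proves (C1).

**Step 5: condition (C2).** Fix $k\ne l$, and let $v_1,v_2$ be the frame of $\omega_k^\perp$. Consider the real-linear system

$$\alpha\,\partial_{v_i}a(z_k)=\partial_{x_i}a(z_l)+\sum_{r=1}^K\beta_{ir}a(z_r),\qquad i=1,2,$$

in the unknowns $\alpha,\beta_{ir}\in\mathbb C$ and $x_i\in\omega_l^\perp$. In frame coordinates its matrix is admissible. Full column rank implies (C2) for this pair, so by Lemma 1 we need only one point of $\widetilde\Xi$ with full rank.

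Take generic $z_1,\dots,z_K$. By (9), $\epsilon_k$ and $\epsilon_l$ are injective. Fix $\omega_k\neq\pm e$. The planes $\alpha D_k$, $\alpha\ne0$, form a smooth family with the single parameter $\arg\alpha$. As $\omega_l$ varies, $D_l$ runs through the two-parameter family of all planes in $E_l$. Some $\omega_l\ne\pm e$ therefore gives a plane different from every $\alpha D_k$.

At that point the system forces $\alpha=0$, then $x_i=0$, and then $\beta_{ir}=0$. This proves (C2), and Lemma 4 gives part (a).

**Step 6: the claim in Remark 2.** Let $K=\kappa=2Lc$. The rotations of Step 1, with signals fixed, define a smooth map from a $K$-dimensional torus to $\mathbb R^K$, the space of the $c$ rows off the line. By Lemma 4, the observed value is almost surely regular. The map is not onto, so its degree modulo two is zero, and every regular value has an even number of preimages [20]. A second preimage has the same signals in the same order. Since the signals are almost surely distinct, it is not a permutation of the first. ∎

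## Appendix E: Proof of Theorem 2

The set $\mathcal D$ is symmetric and non-coplanar. It contains the twelve nonzero differences of any four non-coplanar antennas. Put $c=M-\ell(\mathcal D)$.

**Step 1: the converse.** If $3K>M$, then $d\Phi$ cannot be injective. If $3K\le M$ and $K>c$, some line contains $\ell(\mathcal D)>M/2$ lags. This line meets its own reflection in the origin, so it passes through the origin. Rotating the $K$ directions about it changes only $c$ real measurements. Part (c) follows as in Appendix D.

**Step 2: the rank.** We show that $t_2=8$ for $\mathcal Q=\mathcal D$. The space $\mathcal T(x)+\mathcal T(-x)$ is spanned by four even and four odd functions of $q$:

$$\cos(q\cdot x),\ \ q_i\sin(q\cdot x);\qquad \sin(q\cdot x),\ \ q_i\cos(q\cdot x)\qquad(i=1,2,3).$$

For generic $x$, a dependence would make $\cot(q\cdot x)$ or $\tan(q\cdot x)$ a linear function of the nonzero lags $q$.

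Choose a nontrivial relation $\sum\beta_qq=0$ among nonzero lags, no two of them opposite. Choose $x_0$ so that the numbers $|q\cdot x_0|$ in this relation are distinct and nonzero. Neither of the functions

$$\sum\beta_q\tan(s\,q\cdot x_0),\qquad \sum\beta_q\cot(s\,q\cdot x_0)$$

vanishes identically, because the first positive pole of each comes from a single term. Hence $t_2=8$.

Since $\mathcal V$ is a real form of $\mathbb C^{\mathcal D}$, real and complex ranks of its vectors agree. For $K\le\kappa_{\mathcal D}$, Lemma 2 gives

$$f=t_K-K\ge\min\{M-K,\ 2K+1,\ K+c\}\ge2K,$$

and the last inequality is strict if $K<\kappa_{\mathcal D}$. Lemmas 5 and 4 give generic injectivity and part (b).

**Step 3: uniqueness.** Let $K<\kappa_{\mathcal D}$. Because $\mathbb F=\mathbb R$ and $L=1$, injectivity of $d\Phi$ makes the planes $D_k$ independent. This gives (C2).

For (C1), fix a generic $\zeta\in\widetilde\Xi$. By (5), there is $\Lambda_0\perp T_\zeta$ whose function $g=g_{u_1}$ has $\nabla g(z_1)\ne0$. Let $Q$ be the determinant of the form (7) in our frame, computed with $\Lambda=\Pi\Lambda_0$. This function is admissible.

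Suppose that $Q\equiv0$. Near $z_1$, the set $\{g=0\}$ is a smooth surface with unit normal $\nu=\nabla g/\|\nabla g\|$. For a nearby point $x$ of this surface, replace $(z_1,\omega_1)$ by $(x,\pm\nu(x))$. For either sign, (6) still holds. The matrix $\mathbf J$ keeps full rank, since reversing $\omega_1$ changes only the sign of one column. Therefore both forms

$$\nabla^2g(x)\big|_{\nu^\perp}\mp\|\nabla g(x)\|\,\mathbf I$$

are singular. The surface thus has principal curvatures $+1$ and $-1$ at every nearby point.

No such surface exists. When the principal curvatures are constant and distinct, the Codazzi equations force the connection form of a principal frame to vanish. The Gauss curvature is then $0$, whereas the product of the principal curvatures is $-1$.

So $Q\not\equiv0$, and by Lemma 1, $Q\ne0$ generically on $\Xi$. At such a point, $\omega_1$ is a nondegenerate, hence isolated, critical point of the function $g_{u_1}|_{\mathbb S^2}$ belonging to $\Pi\Lambda_0$. Every point of the contact set is a critical point of this function. By symmetry among the sources, (C1) holds, and Lemma 4 gives part (a). ∎

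## Appendix F: Proof of Corollary 2

Map the signals into the open unit ball by $u\mapsto u/\sqrt{1+\|u\|^2}$. The graph of $\Phi$ becomes a globally subanalytic set $G$ of dimension $d=\dim\Xi$. Let $\mathcal E$ be the projection of $\overline G\setminus G$ to the data space. Then $\dim\mathcal E<d$, so $\Phi^{-1}(\mathcal E)$ is null, as in the proof of Lemma 4.

Take $\xi\notin\Phi^{-1}(\mathcal E)$ that is the unique solution and has $d\Phi_\xi$ injective. Any sequence $\xi_i$ with $\Phi(\xi_i)\to\Phi(\xi)$ is bounded, since otherwise $\Phi(\xi)\in\mathcal E$. Its accumulation points are therefore permutations of $\xi$.

Let $U$ be a neighborhood of $\xi$ that $\Phi$ embeds. For small $\eta$, every $\xi'$ with $\|\Phi(\xi')-\Phi(\xi)\|_F\le2\eta$ has a permutation in $U$. When $\|W\|_F<\eta$, this includes every $\xi'$ that fits $Y$ at least as well as $\xi$.

Problem (P.1) thus reduces to nearest-point projection onto the submanifold $\Phi(U)$. This projection is unique and smooth near $\Phi(\xi)$, and its derivative there is the orthogonal projector onto $T_\xi$. The stated expansion follows. ∎
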